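# THE TOPOLOGY OF SOLUTION SETS OF STRONGLY CONVEX UNCERTAIN MULTIOBJECTIVE OPTIMIZATION PROBLEMS WITH FINITE UNCERTAINTY SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which spaces occur as the weakly robust efficient set of an unconstrained multiobjective problem with finitely many scenarios, each twice continuously differentiable and strongly convex with respect to the ordering cone. Fix a closed, convex, pointed, and solid cone of dimension at least two, and leave the numbers of variables and scenarios free. Then a space occurs, up to homeomorphism, if and only if it is compact, metrizable, finite-dimensional, and either is a single point or contains an arc. For quadratic scenarios and the componentwise order, the spaces that occur are a point and the compact polyhedra of positive dimension. We also study problems in which every point is regular. When the set of local solutions is prescribed as the Pareto set of a smooth strongly convex problem, and is the closure of its interior, we characterize the subsets that can be the robust efficient and weakly robust efficient sets. Two scenarios suffice for this if the number of objectives is free.

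**Keywords.** Gerstewitz functional; Regular point; Robust efficiency; Set optimization; Topology of solution sets; Upper set order relation.

## 1. Introduction

In an uncertain multiobjective optimization problem (UMOP), a decision produces one cost vector for each scenario. Ehrgott, Ide, and Schöbel [1] call a decision robust efficient when no other decision improves its whole set of cost vectors. This turns the UMOP into a set optimization problem under the upper set less relation [2]. Building on the partition sets of Bouza, Quintana, and Tammer [3], Ghosh, Kishor, and Zhao [4] proposed a Newton method for finitely many smooth, strongly convex scenarios. A quasi-Newton variant appears in [5].

These methods compute one stationary point at a time, and [4] suggests approximating the complete solution set as a next step. This raises two questions.

(i) *Shape*: What can the complete solution set look like?

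(ii) *Position*: If the regularity condition of [3, 4] holds everywhere, which parts of the stationary set can form the solution set?

With one scenario, every stationary point is efficient, and the Pareto set is a continuous image of a simplex. Hamada et al. [6] showed that it is diffeomorphic to a simplex under a rank condition. Hieu [7] proved connectedness of the weak Pareto set of convex polynomial problems without assuming boundedness. In set optimization, connectedness is known under generalized convexity conditions on the set-valued map itself [8]. For UMOPs, Bokrantz and Fredriksson [9] found convex problems with robust efficient solutions that are not convex hull efficient, and Eichfelder and Quintana [10] approximated the solution set through epigraphical reformulations. We are not aware of a classification of the possible solution sets. Our questions are in the spirit of the universality theorems for configuration spaces [11] and Nash equilibria [12].

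We answer the first question completely, up to homeomorphism. Finiteness of the uncertainty set creates an obstruction: a solution set with more than one point contains an arc (Theorem 3.1). Among nonempty finite-dimensional compact metric spaces, there is no other obstruction, even with two objectives (Theorem 4.1). Thus every closed manifold of positive dimension, the Menger curve, and every solenoid occur. A pair of points, the Cantor set, and the pseudo-arc do not. Theorem 4.2 gives the classification for quadratic scenarios. Theorem 5.1 answers the second question when the stationary set is the Pareto set of a $C^\infty$ strongly convex problem and is the closure of its interior.

Section 2 fixes the setting. Section 3 proves the obstruction, and Section 4 proves the two classifications. Section 5 treats regular problems, Section 6 gives examples, and Section 7 lists some remaining questions.

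## 2. Preliminaries

Let $C\subset\mathbb R^m$ be a closed, convex, pointed, and solid cone, and let $e\in\operatorname{int}(C)$. We write $a\preceq b$ if $b-a\in C$, and $a\prec b$ if $b-a\in\operatorname{int}(C)$. For a nonnegative orthant, we take $e=(1,\dots,1)^\top$. We put $[p]=\{1,\dots,p\}$. An *arc* is a homeomorphic image of $[0,1]$.

Let $\Omega=\{\zeta_1,\dots,\zeta_p\}$ and $F_i=F(\cdot,\zeta_i):\mathbb R^n\to\mathbb R^m$. We call the UMOP with these scenarios *admissible* if each $F_i$ is twice continuously differentiable and, for some $\mu>0$,
$$F_i((1-t)x+ty)\preceq(1-t)F_i(x)+tF_i(y)-\tfrac{\mu}{2}t(1-t)\|x-y\|^2e \tag{2.1}$$
for all $x,y\in\mathbb R^n$, $t\in[0,1]$, and $i\in[p]$. This is the setting of [4], with a modulus of strong convexity valid on all of $\mathbb R^n$.

### 2.1. Set relations and solution concepts

Put $F_\Omega(x)=\{F_i(x):i\in[p]\}$. For sets $A,B$, write $A\preceq^uB$ if $A\subseteq B-C$, and $A\prec^uB$ if $A\subseteq B-\operatorname{int}(C)$. In these relations, a tuple stands for the set of its entries. We abbreviate
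$$y\sqsubseteq x\iff F_\Omega(y)\preceq^uF_\Omega(x),\qquad y\sqsubset x\iff F_\Omega(y)\prec^uF_\Omega(x).$$
The relation $\sqsubseteq$ is a closed preorder, and $\sqsubset$ is open and irreflexive.

**Definition 2.1.** [1, 4] A point $x$ is

(i) *robust efficient* if no $y\ne x$ satisfies $y\sqsubseteq x$;

(ii) *weakly robust efficient* if no $y$ satisfies $y\sqsubset x$;

(iii) *locally weakly robust efficient* if, in some neighborhood of $x$, no $y$ satisfies $y\sqsubset x$.

We denote these sets by $\mathcal E\subseteq\mathcal W\subseteq\mathcal L$.

Let $\operatorname{Max}(x)$ be the set of $a\in F_\Omega(x)$ with $(a+C)\cap F_\Omega(x)=\{a\}$, and put $\eta(x)=|\operatorname{Max}(x)|$. Every element of $F_\Omega(x)$ lies below an element of $\operatorname{Max}(x)$. An element $a\in F_\Omega(x)$ is *weakly maximal* if $(a+\operatorname{int}(C))\cap F_\Omega(x)=\emptyset$.

We call $x$ *minimal* if $y\sqsubseteq x$ implies $x\sqsubseteq y$. In that case $x\in\mathcal W$, and $y\sqsubseteq x$ implies $\operatorname{Max}(y)=\operatorname{Max}(x)$.

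**Definition 2.2.** [3, 4] A point $x$ is *regular* if every weakly maximal element of $F_\Omega(x)$ is maximal and $\eta$ is constant near $x$.

We use stationarity only when $F_1(x),\dots,F_p(x)$ are pairwise incomparable. The partition set then has one element. By convexity, $x$ is then stationary in the sense of [4, Definition 3.4] exactly when no $y$ satisfies $F_i(y)\prec F_i(x)$ for all $i$.

The Gerstewitz functional $\psi_e(a)=\min\{t:te\in a+C\}$ is sublinear, Lipschitz, monotone, and strictly monotone [13]. It satisfies
$$\psi_e(a+te)=\psi_e(a)+t,\qquad \psi_e(a)\le0\iff a\preceq0,\qquad \psi_e(a)<0\iff a\prec0.$$
Hence $\nu(x)=\max_i\psi_e(F_i(x))$ is strongly convex, and $y\sqsubseteq x$ implies $\nu(y)\le\nu(x)$.

## 3. A Necessary Condition on the Solution Set

In this section, we find an open set of reference values on which a scalarization of the set problem reduces to one convex problem. The minimizer of that problem then traces an arc, unless it dominates every other point.

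For $R=(R_1,\dots,R_r)\in(\mathbb R^m)^r$ and a map $\alpha:[p]\to[r]$, define
$$\varphi_\alpha(y,R)=\max_{i\in[p]}\psi_e\big(F_i(y)-R_{\alpha(i)}\big),\qquad \theta_\alpha(R)=\min_y\varphi_\alpha(y,R),\qquad\theta(R)=\min_\alpha\theta_\alpha(R).$$
The function $\min_\alpha\varphi_\alpha$ is the usual extension of the Gerstewitz functional to sets; compare [10, 14]. By (2.1), $\varphi_\alpha(\cdot,R)$ is $\mu$-strongly convex. We denote its unique minimizer by $\pi_\alpha(R)$.

Note that $\theta(R)\le0$ if and only if $F_\Omega(y)\preceq^uR$ for some $y$. If $R+te$ denotes the tuple with $te$ added to every entry, then
$$\theta_\alpha(R+te)=\theta_\alpha(R)-t,\qquad \pi_\alpha(R+te)=\pi_\alpha(R). \tag{3.1}$$

**Lemma 3.1.** *For an admissible problem, the following hold.*

(i) *The maps $\theta_\alpha$ and $\pi_\alpha$ are continuous.*

(ii) *If $\theta_\alpha(R)=\theta(R)$, then $\pi_\alpha(R)\in\mathcal W$.*

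(iii) *The set $\mathcal E$ is nonempty. The set $\mathcal W$ is compact and embeds in $\mathbb R^{mp-1}$.*

(iv) *For every $x$, there is a minimal point $y\sqsubseteq x$.*

*Proof.* (i) There is $L$ with $|\varphi_\alpha(y,R)-\varphi_\alpha(y,R')|\le L\|R-R'\|$ for all $y,R,R'$. Thus $\theta_\alpha$ is Lipschitz, and
$$\tfrac\mu2\|\pi_\alpha(R')-\pi_\alpha(R)\|^2\le\varphi_\alpha(\pi_\alpha(R'),R)-\theta_\alpha(R)\le2L\|R-R'\|.$$

(ii) Let $x=\pi_\alpha(R)$ and suppose $y\sqsubset x$. There is $\sigma:[p]\to[p]$ with $F_i(y)\prec F_{\sigma(i)}(x)$ for all $i$. Then $\varphi_{\alpha\circ\sigma}(y,R)<\varphi_\alpha(x,R)=\theta(R)$, which is impossible.

(iii) The unique minimizer of $\nu$ lies in $\mathcal E$. The set $\mathcal W$ is closed because $\sqsubset$ is open. By (2.1),
$$F_i(x)\succeq F_i(0)+\nabla F_i(0)^\top x+\tfrac\mu2\|x\|^2e.$$
Hence $0\sqsubset x$ when $\|x\|$ is large, so $\mathcal W$ is bounded.

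Put $\tilde F=(F_1,\dots,F_p)$. For $x\in\mathcal W$, the function $\varphi_{\rm id}(\cdot,\tilde F(x))$ is nonnegative and vanishes at $x$. Therefore $\pi_{\rm id}(\tilde F(x)+te)=x$ for every $t$. It follows that $\tilde F$, taken modulo the line spanned by $(e,\dots,e)$, is a continuous injection of the compact set $\mathcal W$ into $\mathbb R^{mp-1}$.

(iv) The sets $\{z:z\sqsubseteq y\}$ are nonempty and closed, and each lies in a sublevel set of $\nu$. They are therefore compact, and every chain of them has nonempty intersection. Zorn's lemma applies. □

We call $O\subseteq\mathbb R^n$ a *lower set* if $y\sqsubseteq x\in O$ implies $y\in O$. The next lemma is the main step.

**Lemma 3.2.** *Let the problem be admissible, and let $O$ be a nonempty open lower set. There exist $\bar x\in O$, an enumeration $\bar V=(\bar V_1,\dots,\bar V_r)$ of $\operatorname{Max}(\bar x)$, and $\alpha:[p]\to[r]$ with the following properties.*

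(i) *$\pi_\alpha(\bar V)=\bar x$, and $\theta_\alpha=\theta$ on a neighborhood of $\bar V$.*

(ii) *If $x_k\to\bar x$, then, along a subsequence, there are tuples $V^k\to\bar V$ with $\theta(V^k)\le0$ and $V^k\preceq^uF_\Omega(x_k)$.*

*Proof.* By Lemma 3.1(iv), $O$ contains minimal points. Let $r$ be the largest value of $\eta$ at these points. Let $\mathcal V$ be the set of all enumerations of $\operatorname{Max}(x)$, where $x\in O$ is minimal and $\eta(x)=r$. For $R\in(\mathbb R^m)^r$, put
$$T(R)=\{\alpha:\theta_\alpha(R)\le0\}.$$
Choose $\bar V\in\mathcal V$ with $|T(\bar V)|$ least, and let $\bar x\in O$ be a minimal point to which it belongs. Choose $\alpha$ with $F_i(\bar x)\preceq\bar V_{\alpha(i)}$ for all $i$. Since $\bar x\in\mathcal W$,
$$0\le\theta(\bar V)\le\theta_\alpha(\bar V)\le\varphi_\alpha(\bar x,\bar V)\le0.$$
Thus $\theta(\bar V)=0$, $\alpha\in T(\bar V)$, and $\pi_\alpha(\bar V)=\bar x$.

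*Claim.* Let $y_k$ be minimal points with $F_\Omega(y_k)\preceq^u\bar V+\varepsilon_ke$, where $\varepsilon_k\to0$. Along a subsequence, $\operatorname{Max}(y_k)$ has an enumeration $V^k\in\mathcal V$ with $V^k\to\bar V$.

Indeed, $\nu(y_k)$ is bounded above, so we may assume $y_k\to y$. Then $y\sqsubseteq\bar x$, so $y\in O$ and $\operatorname{Max}(y)=\operatorname{Max}(\bar x)$. For each $j\in[r]$, choose $i$ with $F_i(y)=\bar V_j$, and choose $V_j^k\in\operatorname{Max}(y_k)$ above $F_i(y_k)$. Every accumulation point of the bounded sequence $\{V^k_j\}$ lies in
$$F_\Omega(y)\cap(\bar V_j+C)=\{\bar V_j\}.$$
Hence $V^k\to\bar V$, and the entries of $V^k$ are eventually distinct. Eventually also $y_k\in O$, so $\eta(y_k)\le r$. This proves the claim.

For (ii), choose minimal points $y_k\sqsubseteq x_k$ and apply the claim.

For (i), we first show that, for $R$ near $\bar V$,
$$\theta(R)\le0\implies\theta_\alpha(R)\le0. \tag{3.2}$$
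Suppose instead that $R^k\to\bar V$ and $\theta(R^k)\le0<\theta_\alpha(R^k)$. Choose minimal points $y_k$ with $F_\Omega(y_k)\preceq^uR^k$, and take $V^k$ from the claim. Each $V^k_j$ lies below some entry of $R^k$. The entries of $\bar V$ are pairwise incomparable, so $V^k_j\preceq R^k_j$ for large $k$.

By continuity, $T(V^k)\subseteq T(\bar V)$ for large $k$. The choice of $\bar V$ forces equality. Therefore $\theta_\alpha(R^k)\le\theta_\alpha(V^k)\le0$, a contradiction. This proves (3.2).

Finally, if $R$ is near $\bar V$, then so is $R+\theta(R)e$. Applying (3.2) to this tuple and using (3.1) gives $\theta_\alpha(R)\le\theta(R)$, which proves (i). □

**Theorem 3.1.** *For an admissible problem, exactly one of the following holds.*

(a) *Some $\bar x$ satisfies $\bar x\sqsubset x$ for all $x\ne\bar x$. In particular, $\mathcal W=\{\bar x\}$.*

(b) *Every neighborhood of every point of $\mathcal E$ contains an arc lying in $\mathcal W$.*

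*Proof.* The alternatives exclude each other because $\mathcal E\ne\emptyset$. Suppose that an open neighborhood $N$ of $x^*\in\mathcal E$ contains no arc of $\mathcal W$. For $\varepsilon>0$, the set
$$O=\{x:F_\Omega(x)\prec^uF_\Omega(x^*)+\varepsilon e\}$$
is an open lower set containing $x^*$. It lies in $N$ for small $\varepsilon$. Otherwise, compactness of the sublevel sets of $\nu$ would give a point $x\notin N$ with $x\sqsubseteq x^*$.

Take $\bar x,\bar V,\alpha$ from Lemma 3.2. Choose a ball $B$ around $\bar V$ on which $\theta_\alpha=\theta$ and with $\pi_\alpha(B)\subseteq N$. By Lemma 3.1, $\pi_\alpha(B)$ is a path-connected subset of $\mathcal W\cap N$. Distinct points of a path-connected Hausdorff space are joined by an arc [15, Section 31]. Hence $\pi_\alpha(B)=\{\bar x\}$, and so
$$R\in B,\ \theta(R)\le0\implies F_\Omega(\bar x)\preceq^uR. \tag{3.3}$$

Fix $x\ne\bar x$, and put $x_k=\bar x+\frac1k(x-\bar x)$ for $k\ge2$. By Lemma 3.2(ii) and (3.3), $\bar x\sqsubseteq x_k$ for infinitely many $k$. Fix $j$. Since $\Omega$ is finite, one index $i$ satisfies $\bar V_j\preceq F_i(x_k)$ for infinitely many $k$. Passing to the limit and using maximality gives $F_i(\bar x)=\bar V_j$. For any such $k$, (2.1) yields
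$$\bar V_j\preceq F_i(x_k)\prec\big(1-\tfrac1k\big)\bar V_j+\tfrac1kF_i(x).$$
Thus $\bar V_j\prec F_i(x)$. Since $j$ was arbitrary, $\bar x\sqsubset x$. □

## 4. Classification of the Solution Sets

We now show that one arc is enough. In the following construction, every point is dominated by a point of a fixed arc. The domination fails to be strict precisely on a prescribed set.

Let $C=\mathbb R^2_+$, $d\ge1$, and $x=(x_1,\dots,x_d)\in(\mathbb R^2)^d$. Put
$$\Gamma=\{u\in\mathbb R^2_+:\|u\|=1\},\qquad c(u)=(u,\dots,u),\qquad Q(x)=\tfrac1d\|x\|^2-1.$$

**Proposition 4.1.** *Let $g_1,\dots,g_q:\mathbb R^{2d}\to\mathbb R$ be $C^\infty$ functions that are nonpositive on $c(\Gamma)$. Let $\varepsilon>0$ satisfy $\varepsilon\|\nabla^2g_j\|\le1/d$ everywhere, for all $j$. Then the problem with the $2d+q$ scenarios*
$$\tfrac14Q(x)e-x_s,\qquad Q(x)e-x_s\quad(s\in[d]),\qquad \big(Q(x)+\varepsilon g_j(x)\big)e-x_1\quad(j\in[q]) \tag{4.1}$$
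*is admissible, and*
$$\mathcal W=Y:=\{x\in\Gamma^d:g_j(x)\le0\text{ for all }j\}.$$

*Proof.* Every component in (4.1) has Hessian at least $\frac1{2d}I$, so the problem is admissible.

For $a\in\mathbb R^2$, let $a^-=\max(-a,0)$ componentwise. Then
$$\exists u\in\Gamma:-u\preceq a\iff\|a^-\|\le1,\qquad\exists u\in\Gamma:-u\prec a\iff\|a^-\|<1. \tag{4.2}$$
For the implications from right to left, take $u=a^-+te$ with $t\ge0$ and $\|u\|=1$. Conversely, $-u\preceq a$ gives $0\preceq a^-\preceq u$. If $-u\prec a$, then $a^-_l<u_l$ in every coordinate with $u_l>0$.

Put $\ell(x)=\min_i\|F_i(x)^-\|$. We show that $\ell\le1$, with equality exactly on $Y$. Write $Q=Q(x)$, and choose $s$ with $\|x_s\|\le\sqrt{1+Q}\le1+Q/2$.

- If $Q<0$, then $\ell(x)\le\|\frac14Qe-x_s\|\le1-\frac12|Q|+\frac{\sqrt2}4|Q|<1$.
- If $Q>0$, let $b=(Qe-x_s)^-$. Since $b^\top e\ge\|b\|$, we have $\|b\|^2=b^\top(x_s-Qe)\le\|b\|(1-Q/2)$. Hence $\ell(x)\le\|b\|<1$.
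- If $Q=0$ and $\ell(x)\ge1$, then $1\le\|(-x_s)^-\|\le\|x_s\|$ for every $s$. Since $\sum_s\|x_s\|^2=d$, equality holds throughout, so $x\in\Gamma^d$.
- If $x\in\Gamma^d$, then $Q=0$ and the first $2d$ scenarios give the norm $1$. Also, $\|(\varepsilon g_j(x)e-x_1)^-\|<1$ if and only if $g_j(x)>0$.

This proves the assertion about $\ell$.

For $u\in\Gamma$, the set $F_\Omega(c(u))$ has the greatest element $-u$. By (4.2), every $y$ therefore satisfies $c(u)\sqsubseteq y$ for some $u$. Moreover, some $u$ satisfies $c(u)\sqsubset x$ if and only if $x\notin Y$. In particular, $\mathcal W\subseteq Y$. Conversely, if $y\sqsubset x$, then $c(u)\sqsubseteq y\sqsubset x$ for some $u$, so $x\notin Y$. □

To apply the proposition, we place the standard simplex $\Delta^d\subset\mathbb R^{d+1}$ inside $\Gamma^d$. Let $z_s$ be the first coordinate of $x_s$, put $z_0=1$ and $z_{d+1}=0$, and define the affine functions
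$$\beta_s(x)=z_s-z_{s+1},\qquad s=0,\dots,d.$$
The map $\beta=(\beta_0,\dots,\beta_d)$ is a homeomorphism from
$$\Sigma=\{x\in\Gamma^d:\beta_1(x),\dots,\beta_{d-1}(x)\ge0\}$$
onto $\Delta^d$. It maps $c(\Gamma)$ onto the edge joining the vertices $0$ and $d$.

**Theorem 4.1.** (Smooth scenarios). *Fix $m\ge2$ and a closed, convex, pointed, and solid cone $C\subset\mathbb R^m$. For a topological space $X$, the following are equivalent.*

(i) *$X$ is homeomorphic to the set $\mathcal W$ of an admissible problem ordered by $C$, for some $n$ and $p$.*

(ii) *$X$ is compact, metrizable, and of finite covering dimension, and it either is a single point or contains an arc.*

*If* (ii) *holds and $\dim X=k\ge1$, one can use $C^\infty$ scenarios with $n=4k+6$ and $p=4k+7$. Every realization requires $p\ge(k+1)/m$.*

*Proof.* The implication (i) ⟹ (ii) and the lower bound follow from Lemma 3.1(iii) and Theorem 3.1.

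Assume (ii). A single point is realized by the scenario $\|x\|^2e$. Otherwise, let $A\subseteq X$ be an arc, and first take $C=\mathbb R^2_+$.

By the Menger–Nöbeling theorem, a compact metric space of dimension $k$ embeds in $\mathbb R^{2k+1}$ [16, Chapter V]. Thus there is an embedding $\iota:X\to\Delta^{2k+1}$. By Tietze's theorem, a homeomorphism $A\to[0,1]$ extends to a continuous map $t:X\to[0,1]$. Put $\rho=\min\{1,\operatorname{dist}(\cdot,A)\}$ and $d=2k+3$, and define
$$\kappa=\big((1-\rho)(1-t),\ \rho\,\iota,\ (1-\rho)t\big):X\to\Delta^d.$$
The entries of the middle block sum to $\rho$. Hence $\kappa$ determines $\iota$ where $\rho>0$, and it determines $t$ on $A=\{\rho=0\}$. So $\kappa$ is an embedding. It maps $A$ onto the edge joining the vertices $0$ and $d$.

The set $Y=\Sigma\cap\beta^{-1}(\kappa(X))$ is therefore homeomorphic to $X$ and contains $c(\Gamma)$. Whitney's standard construction gives a $C^\infty$ function $g\ge0$ with zero set $Y$ and bounded Hessian: cover the complement of $Y$ by countably many open balls contained in it, and add their bump functions with sufficiently small positive coefficients. Proposition 4.1 with $q=1$ gives $\mathcal W=Y$, with $n=2d$ and $p=2d+1$.

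For a general cone, intersect $C$ with a two-dimensional subspace containing $e$. The intersection is generated by independent vectors $a,b$, which we scale so that $a+b=e$. The map $\Lambda(y)=y_1a+y_2b$ satisfies
$$\Lambda^{-1}(C)=\mathbb R^2_+,\qquad\Lambda^{-1}(\operatorname{int}(C))=\operatorname{int}(\mathbb R^2_+).$$
Replacing each $F_i$ by $\Lambda\circ F_i$ preserves (2.1) and both relations $\sqsubseteq$ and $\sqsubset$. □

The next theorem covers the problems for which the quadratic models in the Newton method are exact.

**Theorem 4.2.** (Quadratic scenarios). *Let $m\ge2$ and $C=\mathbb R^m_+$. A space is homeomorphic to the set $\mathcal W$ of an admissible problem with quadratic polynomial components if and only if it is a single point or is homeomorphic to a finite simplicial complex with at least one edge.*

*Proof.* For quadratic data, $\mathcal W$ is defined by a first-order formula over the reals. It is therefore semialgebraic by the Tarski–Seidenberg theorem. Every compact semialgebraic set is homeomorphic to a finite simplicial complex [17, Theorem 9.2.1]. By Theorem 3.1, this complex is a point or has an edge.

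Conversely, a point is realized as before. Let $K$ be a finite complex with an edge. After barycentric subdivision, $K$ is a flag complex: vertices span a face exactly when they are pairwise adjacent. Label the vertices $0,\dots,d$ so that $\{0,d\}$ is an edge. Then $K$ has the familiar Stanley–Reisner description
$$\{\beta\in\Delta^d:\beta_i\beta_j=0\text{ for all distinct nonadjacent }i,j\}.$$
Apply Proposition 4.1 to
$$g_s=-\beta_s\quad(1\le s\le d-1),\qquad g_d=\sum_{i<j\text{ nonadjacent}}\beta_i\beta_j.$$
These polynomials have degree at most two and vanish on $c(\Gamma)$. We obtain $3d$ quadratic scenarios in $2d$ variables with $\mathcal W$ homeomorphic to $K$. Composing with $\Lambda$ handles $m>2$. □

## 5. Solution Sets of Regular Problems

We turn to the position of $\mathcal E$ and $\mathcal W$ inside $\mathcal L$. The results of this section concern equality of subsets of $\mathbb R^n$. Regularity imposes one restriction.

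**Lemma 5.1.** *If the problem is admissible and $\bar x\in\mathcal E$ is regular, then every point of $\mathcal L$ sufficiently close to $\bar x$ lies in $\mathcal E$.*

*Proof.* Otherwise, there are $x_k\in\mathcal L$ with $x_k\to\bar x$, and $y_k\ne x_k$ with $y_k\sqsubseteq x_k$. Since $\nu(y_k)\le\nu(x_k)$, the sequence $\{y_k\}$ is bounded. Its accumulation points $y$ satisfy $y\sqsubseteq\bar x$, so $y_k\to\bar x$.

Let $\bar V$ enumerate $\operatorname{Max}(\bar x)$. As in the claim in Lemma 3.2, there are $V^k_j\in\operatorname{Max}(x_k)$ with $V_j^k\to\bar V_j$. Since $\eta$ is constant near $\bar x$, the tuple $V^k$ eventually enumerates $\operatorname{Max}(x_k)$.

For each $i$, there is $j$ such that, for large $k$,
$$F_i(x_k)\preceq V_j^k\quad\text{and}\quad F_i(y_k)\preceq V_j^k.$$
This is clear if $F_i(\bar x)\prec\bar V_j$ for some $j$. Otherwise, $F_i(\bar x)$ is weakly maximal, so it equals some $\bar V_j$. Each of $F_i(x_k)$ and $F_i(y_k)$ lies below an entry of $V^k$. As the entries of $\bar V$ are incomparable, this entry must eventually be $V^k_j$.

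By (2.1), for large $k$, every point $z$ strictly between $x_k$ and $y_k$ satisfies $z\sqsubset x_k$. This contradicts $x_k\in\mathcal L$. □

For the converse, let $f:\mathbb R^n\to\mathbb R^q$ have $C^\infty$ and $\mu$-strongly convex components. Let $S$ be its weakly efficient set for the componentwise order. The set $S$ is compact, and its points are the minimizers of the convex combinations of $f_1,\dots,f_q$; see [6, Proposition 2.5]. Taking a midpoint shows that
$$x\in S,\ f(y)\preceq f(x)\implies y=x. \tag{5.1}$$
We consider sets $E,W$ such that
$$\emptyset\ne E\subseteq W\subseteq S,\qquad E\text{ is open in }S,\qquad W\text{ is closed}. \tag{5.2}$$

**Lemma 5.2.** *Under* (5.2)*, there is a $C^\infty$ function $h:\mathbb R^n\to\mathbb R$ with $\|\nabla^2h\|\le\mu/2$ such that*

(i) *$f(y)\preceq f(x)$ implies $h(y)\le h(x)$;*

(ii) *$h<0$ on $E$, $h=0$ on $W\setminus E$, and $h>0$ on $S\setminus W$.*

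*Proof.* Let $\chi$ be $C^\infty$ and nondecreasing, zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to $1$ on $[1,\infty)$. For $b\in\mathbb Q^q$, put
$$h_b^+=\prod_{l}\chi(f_l-b_l),\qquad h_b^-=\prod_l\chi(b_l-f_l).$$
Each of these functions is constant outside a compact set. Let $A^+$ consist of those $b$ with $h_b^+=0$ on $W$. Let $A^-$ consist of those $b$ with $h_b^-=0$ on $S\setminus E$. Define
$$h=\sum_{b\in A^+}\varepsilon_bh_b^+-\sum_{b\in A^-}\varepsilon_bh_b^-.$$
Choose $\varepsilon_b>0$ so small that the series and all their derivatives converge uniformly and the Hessian bound holds. Property (i) holds term by term.

Let $x\in S\setminus W$, and take rational $b^k\prec f(x)$ with $b^k\to f(x)$. If no $b^k$ lies in $A^+$, there are $w_k\in W$ with $b^k\prec f(w_k)$. An accumulation point $w\in W$ then satisfies $f(x)\preceq f(w)$, contradicting (5.1). So the first sum is positive on $S\setminus W$, and it vanishes on $W$.

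For $x\in E$, repeat this argument with $b^k\succ f(x)$ and the compact set $S\setminus E$. It shows that the second sum is positive on $E$. That sum vanishes on $S\setminus E$, and (ii) follows. □

**Theorem 5.1.** *Let $f$ and $S$ be as above.*

(i) *If an admissible problem is regular at every point and has $(\mathcal E,\mathcal W,\mathcal L)=(E,W,S)$, then* (5.2) *holds.*

(ii) *Suppose that* (5.2) *holds and that $E$ has nonempty interior in $\mathbb R^n$. Then there is an admissible $C^\infty$ problem with two scenarios and $C=\mathbb R_+^{2q+2}$, regular at every point, with $(\mathcal E,\mathcal W,\mathcal L)=(E,W,S)$. Its stationary set is $S$.*

*In particular, if $S$ is the closure of its interior, then* (5.2) *characterizes the pairs $(E,W)$ that occur.*

*Proof.* Part (i) follows from Lemmas 3.1(iii) and 5.1. We prove (ii) in three steps.

*Step 1: the scenarios.* After a translation, $0\in\operatorname{int}(E)$. Choose $\lambda\ge0$ with $\sum_l\lambda_l=1$ such that $0$ minimizes
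$$f_0=\lambda^\top(f-f(0)).$$
Then $f_0(x)\ge\frac\mu2\|x\|^2$. Choose $a>0$ with $D=\{f_0\le2a\}\subseteq E$, and then $\delta>0$ with $f_0<a$ on $\delta S$. With $h$ from Lemma 5.2, put
$$H=f+he,\qquad J=M(f_0-a).$$
By compactness, we can take $M>0$ so large that, for every $l\in[q]$,
$$J(\delta x)<f_l(x)-1\quad(x\in S),\qquad Ma>\max\{f_l(y/\delta)+1,\ f_l(y),\ H_l(y)\}\quad(y\in D). \tag{5.3}$$

We use the standard smoothed maximum $\Phi(s,t)=\frac12(s+t+\omega(s-t))$, where $\omega$ is $C^\infty$ and convex with $\omega(\tau)=|\tau|$ for $|\tau|\ge1$. Define
$$G_l(y)=\begin{cases}\Phi\big(f_l(y/\delta),J(y)\big),&y\in D,\\ J(y),&y\notin D.\end{cases}$$
Since $J=Ma$ on the boundary of $D$, (5.3) shows that the two formulas agree near that boundary. The function $\Phi$ is convex, and its partial derivatives are nonnegative with sum $1$. Hence $G_l$ is $C^\infty$, with Hessian at least $\mu\min\{\delta^{-2},M\}I$.

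By (5.3), $G(y)=f(y/\delta)$ near $\delta S$. For $x\in S$, the point $\delta x$ is thus locally weakly efficient for $G$. By convexity it is globally so, that is,
$$\text{for }x\in S,\text{ no }y\text{ satisfies }G(y)\prec f(x). \tag{5.4}$$
The two scenarios are
$$F_1=(G,\ f,\ f_0+a,\ f_0),\qquad F_2=(H,\ Je,\ f_0,\ f_0+a).$$
All their components are strongly convex. The last two coordinates make $F_1(x)$ and $F_2(x)$ incomparable. So every point is regular.

*Step 2: local solutions.* Let $x\notin S$. There are points $y\notin S$ arbitrarily close to $x$ with $f(y)\prec f(x)$. For these, $f_0(y)<f_0(x)$ and $h(y)\le h(x)$, and $G=Je$ at both points. Hence $F_i(y)\prec F_i(x)$ for $i=1,2$. So $x$ is neither stationary nor in $\mathcal L$.

Let $x\in S$. By (5.1), $F_1(y)\preceq F_1(x)$ forces $y=x$. Thus $x$ is stationary, and
$$y\ne x,\ y\sqsubseteq x\implies F_1(y)\preceq F_2(x), \tag{5.5}$$
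with strict inequality if $y\sqsubset x$. The conclusion of (5.5) requires $f_0(y)+a\le f_0(x)$, which fails near $x$. Therefore $\mathcal L=S$.

*Step 3: global solutions.* Let $x\in S$. The first block of (5.5) reads $G(y)\preceq f(x)+h(x)e$. By (5.4), $x\notin\mathcal E$ implies $h(x)\ge0$, and $x\notin\mathcal W$ implies $h(x)>0$. Hence $E\subseteq\mathcal E$ and $W\subseteq\mathcal W$.

Conversely, let $x\in S\setminus E$ and $y=\delta x$. Then $f_0(y)<a$ and $f_0(x)>2a$. In particular, $y\in D$, $y\neq x$, and $J(x)>Ma$. With $\gamma=f_0(x)-f_0(y)>a$, we have
$$F_2(x)-F_1(y)=\big(h(x)e,\ J(x)e-f(y),\ \gamma-a,\ \gamma+a\big),$$
$$F_1(x)-F_2(y)=\big(J(x)e-H(y),\ f(x)-J(y)e,\ \gamma+a,\ \gamma-a\big).$$
By (5.3), all entries outside the block $h(x)e$ are positive, and $h(x)\ge0$. So $y\sqsubseteq x$, and $y\sqsubset x$ if $x\notin W$. This proves $\mathcal E=E$ and $\mathcal W=W$.

Finally, if $S$ is the closure of its interior, every nonempty relatively open subset of $S$ has nonempty interior in $\mathbb R^n$. This gives the last assertion. □

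**Corollary 5.1.** *Every compact set $K\subset\mathbb R^n$ with nonempty interior is the set $\mathcal W$ of an everywhere regular admissible problem with two scenarios and $2n+4$ objectives. The sets $\mathcal W$ of admissible problems in one variable are exactly the singletons and the compact subsets of $\mathbb R$ with nonempty interior.*

*Proof.* Let $a_1,\dots,a_{n+1}$ be the vertices of a simplex containing $K$, and put $f_l(x)=\|x-a_l\|^2$. Then $S$ is that simplex. Apply Theorem 5.1 with $E=\operatorname{int}(K)$ and $W=K$. Necessity for $n=1$ follows from Lemma 3.1(iii) and Theorem 3.1. □

## 6. Illustrative Examples

In all examples, $C=\mathbb R^2_+$.

**Example 6.1.** In Proposition 4.1, take $d=2$, $\varepsilon=1/8$, and
$$g_1=z_2-z_1,\qquad g_2=(z_1-z_2)(1-z_1+z_2).$$
On $\Gamma^2$, both functions are nonpositive exactly when $z_1-z_2\in\{0,1\}$. We obtain six strongly convex quadratic scenarios on $\mathbb R^4$. Their set $\mathcal W$ consists of the arc $c(\Gamma)$ and the isolated point $(1,0,0,1)^\top$.

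**Example 6.2.** Let $n=1$ and
$$F_1(x)=\big((x-1)^2-3,\ 4x^2+1\big)^\top,\qquad F_2(x)=\big(2x^2,\ 4x^2\big)^\top.$$
The two values are always incomparable, so every point is regular. The stationary set is $[0,1]$. For $x>1/2$, both $F_1(0)$ and $F_2(0)$ lie strictly below $F_2(x)$. For $x\in[0,1/2]$, no $F_1(y)$ lies strictly below $F_1(x)$ or $F_2(x)$. Hence $\mathcal W=[0,1/2]$.

Start [4, Algorithm 1] at any $x_0>1$. Its subproblem minimizes over $y$ the largest component of $F_i(y)-F_i(x_0)$, $i=1,2$. This quantity is at least $-(x_0-1)^2$, with equality exactly at $y=1$. The full step is accepted, and the method stops at $1\notin\mathcal W$. Thus, even for regular quadratic problems, the efficiency of the points computed in [4] must be understood locally.

**Example 6.3.** Theorem 3.1 needs a finite uncertainty set. Let $K\subseteq[-\frac14,\frac14]$ be a Cantor set containing $0$. Let $h\ge0$ be $C^\infty$ with zero set $K$ and $|h''|\le\frac12$. For $\zeta\in\Omega=[-1,1]$, put $t=\zeta+(1-\zeta^2)x$, $b=\max\{\zeta^2-\frac14,0\}$, and
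$$F(x,\zeta)=\big((t-1)^2,(t+1)^2\big)^\top+\big(h(x)+bx^2\big)e.$$
Each component has second derivative in $x$ equal to $2(1-\zeta^2)^2+2b+h''(x)\ge\frac12$. For fixed $x$, the values of $t$ cover $[-1,1]$. Hence $0\sqsubseteq x$ for all $x$, and $0\sqsubset x$ for $x\notin K$.

For $x\in K$, the smaller component of $F(x,\zeta)$ is $(1-|t|)^2+bx^2$. If $|\zeta|\le\frac12$, it is at most $1$. Otherwise $|t-\zeta|\le\frac3{16}$, and it is at most $(\frac{11}{16})^2+\frac3{64}<1$. So $F(0,0)=e$ is not strictly below any $F(x,\zeta)$, and $0\sqsubset x$ fails. Since $0\sqsubseteq y$ for every $y$, we conclude that $\mathcal W=K$.

## 7. Conclusion

We classified, up to homeomorphism, the weakly robust efficient sets of unconstrained strongly convex UMOPs with finitely many scenarios and at least two objectives. We did so for smooth data and any closed, convex, pointed, and solid cone (Theorem 4.1), and for quadratic data and the componentwise order (Theorem 4.2). The connectedness of the one-scenario case is lost, but a solution set with more than one point still contains an arc. Regularity does not restore connectedness (Theorem 5.1). A method that aims at the complete solution set therefore cannot rely on stationarity and continuation alone.

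The following questions are not settled here.

- For fixed $m$, the number of scenarios needed for a $k$-dimensional space grows linearly in $k$. What is the best constant in the worst case?
- For $n\ge2$, which compact subsets of $\mathbb R^n$ with empty interior are equal to a solution set, rather than merely homeomorphic to one?
- Which spaces occur as $\mathcal E$ without regularity?

## References

[1] M. Ehrgott, J. Ide, A. Schöbel, Minmax robustness for multi-objective optimization problems, Eur. J. Oper. Res. 239 (2014), 17-31.

[2] J. Ide, E. Köbis, D. Kuroiwa, A. Schöbel, C. Tammer, The relationship between multi-objective robustness concepts and set-valued optimization, Fixed Point Theory Appl. 2014 (2014), 83.

[3] G. Bouza, E. Quintana, C. Tammer, A steepest descent method for set optimization problems with set-valued mappings of finite cardinality, J. Optim. Theory Appl. 190 (2021), 711-743.

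[4] D. Ghosh, N. Kishor, X. Zhao, A Newton method for uncertain multiobjective optimization problems with finite uncertainty sets, J. Nonlinear Var. Anal. 9 (2025), 81-110.

[5] K. Gupta, D. Ghosh, C. Tammer, X. Zhao, J. C. Yao, A quasi-Newton method to solve uncertain multiobjective optimization problems with uncertainty set of finite cardinality, arXiv:2505.13967, 2025.

[6] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, H. Teramoto, Topology of Pareto sets of strongly convex problems, arXiv:1904.03615, 2019.

[7] V. T. Hieu, A connectedness result for convex polynomial multi-objective optimization without boundedness, arXiv:2610.01029, 2026.

[8] B. Jiménez, Connectedness in set optimization via a nonlinear scalarization, Minimax Theory Appl. 9 (2024), 325-339.

[9] R. Bokrantz, A. Fredriksson, Necessary and sufficient conditions for Pareto efficiency in robust multiobjective optimization, Eur. J. Oper. Res. 262 (2017), 682-692.

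[10] G. Eichfelder, E. Quintana, Set-based robust optimization of uncertain multiobjective problems via epigraphical reformulations, arXiv:2212.14018, 2022.

[11] N. E. Mnëv, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, In: Topology and Geometry, Rohlin Seminar, Lecture Notes in Math., vol. 1346, pp. 527-543, Springer, Berlin, 1988.

[12] R. S. Datta, Universality of Nash equilibria, Math. Oper. Res. 28 (2003), 424-432.

[13] A. A. Khan, C. Tammer, C. Zălinescu, Set-valued Optimization, Springer, Berlin, 2015.

[14] E. Hernández, L. Rodríguez-Marín, Nonconvex scalarization in set optimization with set-valued maps, J. Math. Anal. Appl. 325 (2007), 1-18.

[15] S. Willard, General Topology, Addison-Wesley, Reading, 1970.

[16] W. Hurewicz, H. Wallman, Dimension Theory, Princeton University Press, Princeton, 1941.

[17] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.
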